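\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\adv}{adv}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Exponential Worst-Case Complexity of the HOP Algorithm for Pareto-Front Reconstruction\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
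\end{center}

\bigskip
\noindent\textbf{Abstract.}
In this paper, we determine worst-case orders for HOP, the algorithm of Cristofari, De Santis, Lucidi and Liuzzi that approximates the Pareto front of $m$ objectives with regularized models of order $p$.
HOP is known to need $\cO(\eps^{-m(p+1)/p})$ iterations to reach $\eps$-stationarity on its whole list of points, and $\cO(\eps^{-(p+1)/p})$ iterations to reach it at one point. The known bounds on function evaluations contain the size of the list as a further factor.
We work in exact arithmetic, with a fixed initial regularization parameter.
For all $m\ge2$ and $p\ge1$, we construct uniformly smooth and bounded problems in two variables on which the iteration bounds are attained and the list grows exponentially.
The worst-case numbers of evaluations are therefore $\exp(\Theta(\eps^{-m(p+1)/p}))$ and $\exp(\Theta(\eps^{-(p+1)/p}))$.
For strongly convex objectives, we improve the first iteration bound to $\cO(\eps^{-2(m-1)})$ if $p=1$ and to $\cO(\log\log(1/\eps))$ if $p\ge2$.
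When failing regularization parameters are doubled and the sufficient decrease constant is at most $1/10$, the bound for $p=1$ is attained, with $\exp(\Theta(\eps^{-2(m-1)}))$ evaluations. These examples have $\cO(\log(1/\eps))$ variables and a condition number that depends only on $m$.
Finally, we show that updating the list after every search, and skipping the points that are already $\eps$-stationary, removes the size of the list from the evaluation bounds.

\bigskip
\noindent\textbf{MSC subject classifications.} 90C29. 90C30. 90C60. 65Y20.

\section{Introduction}
We study the cost of list-based regularization methods for the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
where $m\ge2$ and each $f_i$ has Lipschitz continuous derivatives of order $p\ge1$.

The cost of computing one approximately Pareto-stationary point of~\eqref{prob} is well understood.
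The steepest descent method of~\cite{FS} needs $\cO(\eps^{-2})$ iterations, and it converges linearly under strong convexity~\cite{FVV}.
Models of order $p$ give $\cO(\eps^{-(p+1)/p})$~\cite{CDM}, as they do for one objective~\cite{BGMST}, where this order is sharp~\cite{CGT10,CGT20}.
Multiobjective lower bounds were derived in~\cite{Sam} by embedding hard scalar problems, and slow convex examples for a regularized Newton method were given in~\cite{WWH}.
None of these exponents depends on $m$.

Methods that maintain a list of nondominated points are instead analyzed through the hypervolume indicator.
This argument, introduced in~\cite{CDGR} for direct multisearch, gives bounds containing $\eps^{-2m}$; see also~\cite{LMP} for front descent and~\cite{LL} for derivative-free line searches.
Cristofari, De Santis, Lucidi and Liuzzi~\cite{CDLL} extended it to models of order $p$.
Their algorithm HOP runs a regularized search from every point of the list, and it enlarges the list by keeping trial points that the search rejects.
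They prove that $\cO(\eps^{-m(p+1)/p})$ iterations give $\eps$-stationarity on the whole list, and that $\cO(\eps^{-(p+1)/p})$ iterations give it at one point.
Their evaluation bounds are these quantities multiplied by $|X(\eps)|$, the size of the largest list.
A light version, LHOP, runs one search per iteration and finds one $\eps$-stationary point with $\cO(\eps^{-m(p+1)/p})$ evaluations.

Three questions remain. Is the factor $m$ in the exponent a property of the algorithms or of the proof? How large can $|X(\eps)|$ be? And what changes under strong convexity, a case that~\cite{CDLL} proposes for future work?
We address all three. We know of no earlier lower bound for these algorithms in the literature.

\subsection{Main Contributions}
Our lower bounds concern runs in exact arithmetic that start from one point and begin every search with the same regularization parameter for all objectives. The examples depend on $\eps$, but their smoothness, range and strong convexity constants do not.
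\begin{enumerate}
\item For all $m\ge2$ and $p\ge1$, both iteration bounds for HOP are attained with $n=2$, and $|X(\eps)|$ can be exponential in them.
The worst-case number of evaluations is $\exp(\Theta(\eps^{-m(p+1)/p}))$ for the whole list and $\exp(\Theta(\eps^{-(p+1)/p}))$ for one point (Theorem~\ref{th:nonconvex}).
\item Under strong convexity, the bound for the whole list becomes $\cO(\eps^{-2(m-1)})$ iterations if $p=1$ and $\cO(\log\log(1/\eps))$ iterations if $p\ge2$ (Theorem~\ref{th:scupper}).
For the search parameters $\delta=1/2$ and $\eta\le1/10$, the first bound is attained with $n=\cO(\log(1/\eps))$, and the worst-case number of evaluations is $\exp(\Theta(\eps^{-2(m-1)}))$ (Theorem~\ref{th:sclower}).
So, for $p=1$, strong convexity does not give a linear rate. It replaces $m$ by $m-1$ in the exponent.
\item The bound for LHOP is attained when the least stationary point is selected (Theorem~\ref{th:lhop}).
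However, if LHOP skips $\eps$-stationary points and continues until no others remain, then it makes the \emph{whole} list $\eps$-stationary with $\cO(\eps^{-m(p+1)/p})$ evaluations. This order is sharp for every selection rule (Theorem~\ref{th:seq}).
\end{enumerate}
The examples use two features of HOP.
A kept trial point may increase some objectives, so a sequence of such points can wind through a whole region of the objective space.
Also, the searches of one iteration do not compare their trial points with each other, so many nearly equal points can follow this route together.

The method of prescribing a run and then interpolating its data is taken from~\cite{CGT10,CGT20} and, for convex functions, from~\cite{THG}. Smoothed maxima of affine functions were used for lower bounds in~\cite{GN}.

\subsection{Notation and contents}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\one$ for the all-ones vector.
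Vector inequalities are componentwise.
A point $x$ \emph{dominates} $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. The two points are \emph{incomparable} if $F(x)-F(y)$ has a positive and a negative entry.
The \emph{advantage} of $x$ over $y$ is
\[
\adv(x,y):=\max_{i=1,\ldots,m}\,(f_i(y)-f_i(x)).
\]
If it is positive, then $y$ does not dominate $x$.
Constants hidden in $\cO$ and $\Theta$ never depend on $\eps$ or $n$.

Section~\ref{sec:prelim} recalls the algorithms. Section~\ref{sec:chains} describes the pattern that all our examples follow.
Sections~\ref{sec:nonconvex} and~\ref{sec:sc} treat nonconvex and strongly convex problems, Section~\ref{sec:lhop} treats LHOP, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $v(x)$ be the minimizer of $\max_i\nabla f_i(x)^Tv+\frac12\|v\|^2$. By duality~\cite{FS},
\begin{equation}\label{dual}
\|v(x)\|=\min\Bigl\{\Bigl\|\sum_{i=1}^m\lambda_i\nabla f_i(x)\Bigr\|:\ \lambda\ge0,\ \one^T\lambda=1\Bigr\}.
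\end{equation}
We call $x$ \emph{stationary} if $v(x)=0$, and \emph{$\eps$-stationary} if $\|v(x)\|<\eps$.
The initial list $X_0$ is a finite set of mutually nondominated points. We treat $|X_0|$ as a constant and fix $x_0\in X_0$.
The hypotheses of~\cite{CDLL} can be stated as follows.

\begin{assumption}\label{ass:main}
Each $\nabla^pf_i$ is Lipschitz continuous with constant $L$, and $f_i(x)-\inf f_i\le R$ for all $i$ and all $x$ not dominated by $x_0$.
\end{assumption}

\subsection{The algorithms}
The parameters are $\eta,\delta\in(0,1)$ and two positive vectors $\sigma_l\le\sigma_u$ in $\R^m$.
Given a list $X$ and a nonstationary $x\in X$, the \emph{Regularized Search} $\mathrm{RS}(x,X)$ sets $Y=X$, picks $\sigma\in[\sigma_l,\sigma_u]$ and repeats the following steps.
\begin{enumerate}
\item Compute a global minimizer $s$ of
\[
\max_{i=1,\ldots,m}\ \sum_{j=1}^p\frac1{j!}\nabla^jf_i(x)[s]^j+\frac{\sigma_i}{p!}\|s\|^{p+1},
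\]
and evaluate $F$ at the \emph{trial point} $x+s$. Define the \emph{margins} $\omega_i=\eta\sigma_i\|s\|^{p+1}/p!$. Objective $i$ \emph{passes} if $f_i(x+s)\le f_i(x)-\omega_i$, and \emph{fails} otherwise.
\item If all objectives pass, the trial is \emph{accepted}: add $x+s$ to $Y$, and return $Y$ and $s(x):=s$.
\item Otherwise the trial is \emph{rejected}. Add $x+s$ to $Y$ if, for every $y\in Y$, some $i$ satisfies $f_i(x+s)\le f_i(y)-\omega_i$. In any case, replace $\sigma_i$ by $\sigma_i/\delta$ for each failing $i$.
\end{enumerate}
Iteration $k$ of HOP calls $\mathrm{RS}(x,X_k)$ for every nonstationary $x\in X_k$. Iteration $k$ of LHOP calls it for one such point.
In both cases, $X_{k+1}$ consists of the nondominated points among $X_k$ and the added points.
HOP stops when all points of the list are stationary, and LHOP stops when one is. We put $s(x)=0$ at stationary points.

Following~\cite{CDLL}, let
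\begin{align*}
K'_\eps&:=\{k:\ \|v(x+s(x))\|\ge\eps\text{ for some }x\in X_k\},\\
K''_\eps&:=\{k:\ \|v(x+s(x))\|\ge\eps\text{ for all }x\in X_k\}.
\end{align*}
Let $k'_\eps$ and $k''_\eps$ be the first indices outside these sets, so that $k'_\eps\le|K'_\eps|$ and $k''_\eps\le|K''_\eps|$.
Let $NF'_\eps$ and $NF''_\eps$ be the numbers of trial points evaluated before these iterations. In either case, $|X(\eps)|$ is the largest size of the list up to that iteration.

\subsection{Basic estimates}
The minimum of the model is nonpositive. By Taylor's theorem, every trial therefore satisfies
\begin{equation}\label{taylor}
f_i(x+s)-f_i(x)\le\frac{L-\sigma_i}{p!}\|s\|^{p+1},\qquad i=1,\ldots,m.
\end{equation}
Thus objective $i$ passes whenever $\sigma_i\ge L/(1-\eta)$. Since each rejection divides some $\sigma_i$ by $\delta$, a search makes at most $q$ trials, for a constant $q$.

\begin{proposition}[{\cite[Proposition 6 and Theorems 1--3]{CDLL}}]\label{prop:known}
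Under Assumption~\ref{ass:main}, the following holds.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C_0$ such that every trial satisfies $\|v(x+s)\|\le C_0\|s\|^p$.
\item For HOP, $|K'_\eps|=\cO(\eps^{-m(p+1)/p})$ and $|K''_\eps|=\cO(\eps^{-(p+1)/p})$.
\item For LHOP, $|K''_\eps|=\cO(\eps^{-m(p+1)/p})$.
\end{enumerate}
\end{proposition}

By (i), steps from nonstationary points are nonzero. Hence a point from which a search is run is dominated by its accepted trial and leaves the list.
For HOP this gives $|X_{k+1}|\le q|X_k|$, and so
\begin{equation}\label{expupper}
NF'_\eps\le|X_0|\,k'_\eps\,q^{k'_\eps},\qquad NF''_\eps\le|X_0|\,k''_\eps\,q^{k''_\eps}.
\end{equation}
We also need the following form of~\cite[Proposition 9]{CDLL}. Put $c_0:=\eta\min_i(\sigma_l)_i/p!$.

\begin{lemma}\label{lem:adv}
Suppose that $x+s$ is added by $\mathrm{RS}(x,X_k)$, and that $y$ belongs to $X_0$ or was added before iteration $k$. Then $\adv(x+s,y)\ge c_0\|s\|^{p+1}>0$.
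\end{lemma}
\begin{proof}
Some $y'\in X_k$ satisfies $F(y')\le F(y)$. For a rejected trial, apply the test in step 3 to $y'$.
For an accepted trial, note that $y'$ does not dominate $x$. So $f_i(x)\le f_i(y')$ for some $i$, and this objective passes.
\end{proof}

The lower bounds use the simplest admissible initialization.

\begin{assumption}\label{ass:init}
There is $\sigma_0>0$ such that $\sigma_l=\sigma_u=\sigma_0\one$.
\end{assumption}

Multiplying $F$, $\sigma_0$ and $\eps$ by the same positive number does not change a run. In the constructions we therefore take $\sigma_0=p!$.

\section{Descending paths and doubling chains}\label{sec:chains}
We first describe the route that the objective vectors will follow.

\begin{definition}[Descending path]
A sequence $a_0,\ldots,a_T$ of distinct points of $\Z^d$ is a descending path if $\|a_{k+1}-a_k\|_\infty\le1$ and $\one^Ta_{k+1}\le\one^Ta_k$ for all $k<T$.
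\end{definition}

For $k<l$, the integer vector $a_k-a_l$ is nonzero and has a nonnegative sum. Hence
\begin{equation}\label{path}
\varrho_{kl}:=\max_i\,(a_k-a_l)_i\ge1,\qquad \|a_k-a_l\|_1\le2d\,\varrho_{kl}.
\end{equation}

\begin{lemma}\label{lem:path}
For all integers $d,N\ge1$, there is a descending path in $\Z^d$ with $T=N^d-1$ and $\|a_k\|_\infty\le dN$ for all $k$.
\end{lemma}
\begin{proof}
List $\{0,\ldots,N-1\}^d$ in reflected Gray code order. That is, visit the layers $b_d=0,1,\ldots$ in turn, and run through the list for $d-1$ alternately forwards and backwards.
Consecutive vectors differ by $\pm1$ in one entry, and $b_d$ never decreases.
Now apply the injective map $b\mapsto(b_1,\ldots,b_{d-1},-\one^Tb)$. The entries of the image sum to $-b_d$.
\end{proof}

Each step of the path will take three iterations. In the first, every point splits into two. In the second, the two groups come close together without coinciding. In the third, they move on, possibly leaving some waste points behind.

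\begin{definition}[Doubling chain]\label{def:chain}
Let Assumption~\ref{ass:init} hold. Consider pairwise disjoint subsets $\cA_k,\cB_k,\cC_k,\cD_k,\cW_k$ $(0\le k<T)$ and $\cA_T$ of $\R^n$, with $|\cA_0|=1$ and $T\ge1$.
The sets with index $k$ form \emph{stage} $k$. For $k<T$, the points of $\cA_k\cup\cB_k\cup\cC_k\cup\cD_k$ are \emph{active}.
The sets form an $\eps$-doubling chain of length $T$ if the following conditions hold.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item Every active $x$ satisfies $\|v(x)\|\ge\eps$ and $\|v(x+s(x))\|\ge\eps$.
\item For $k<T$:
\begin{itemize}
\item a search from $\cA_k$ makes exactly two trials, which define bijections $\cA_k\to\cB_k$ and $\cA_k\to\cC_k$, in this order;
\item a search from $\cB_k\cup\cC_k$ accepts its first trial, which defines a bijection $\cB_k\cup\cC_k\to\cD_k$;
\item the first trial from $\cD_k$ defines a bijection $\cD_k\to\cA_{k+1}$, and any later trial lies in $\cW_k$;
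\item all trials from nonstationary points of $\cW_k$ lie in $\cW_k$.
\end{itemize}
\item Within each of the sets $\cA_k$, $\cB_k\cup\cC_k$ and $\cD_k$, any two points are incomparable.
\item There is $\beta>0$, no smaller than any margin of a first trial from an active point, such that $\adv(x',x)\ge\beta$ in two cases: when $x'\in\cB_k$ and $x\in\cA_k$, and when $x'$ lies in a later stage than $x$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:chain}
Suppose that $F$ has an $\eps$-doubling chain of length $T$, and run HOP from $X_0=\cA_0$. Then $k'_\eps\ge3T$, the list $X_{3T-1}$ contains $2^T$ active points, and $NF'_\eps\ge2^T$.
If all $\cW_k$ are empty, then also $k''_\eps\ge3T$ and $NF''_\eps\ge2^T$.
\end{proposition}
\begin{proof}
Put $P_{3k}=\cA_k$, $P_{3k+1}=\cB_k\cup\cC_k$ and $P_{3k+2}=\cD_k$. We show by induction that
\begin{equation}\label{incl}
P_j\subseteq X_j\subseteq P_j\cup\bigcup_{k<\lfloor j/3\rfloor}\cW_k,\qquad 0\le j\le3T.
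\end{equation}
This is clear for $j=0$. Suppose that it holds for some $j<3T$.
A search is run from every point of $P_j$, so these points leave the list.
By (C2), every trial of iteration $j$ lies in $P_{j+1}$ or in some $\cW_k$ with $k<\lfloor(j+1)/3\rfloor$. This proves the second inclusion for $j+1$.

Now take $x'\in P_{j+1}$. It is an accepted trial, or a rejected first trial from some $\cA_k$ or $\cD_k$.
In the latter case it is tested against $Y=X_j$, and (C4) shows that it is added.
The point $x'$ is not dominated by a point of $X_j$ (Lemma~\ref{lem:adv}), of $P_{j+1}$ (by (C3)), or of an earlier stage (by (C4)). Hence $x'\in X_{j+1}$.

By (C2), $|\cD_{T-1}|=2^T$, and all these points are evaluated trials. The claims now follow from~\eqref{incl} and (C1).
\end{proof}

\begin{remark}\label{rem:robust}
The proof is unchanged if HOP skips the $\eps$-stationary points of its list, because these are not active.
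The $2^T$ points have distinct objective vectors, so the growth is not due to ties.
By (C1), the bounds also hold if $K'_\eps$ and $K''_\eps$ are defined with $v(x)$ in place of $v(x+s(x))$.
\end{remark}

\section{HOP on nonconvex problems}\label{sec:nonconvex}
In this section, we realize any descending path in $\Z^m$ by a problem in two variables.
The objectives are affine near every point that is visited, so the models are strictly convex for every $p$. Put
\[
\theta:=\delta^{1/p},\qquad \ell:=\frac{1-\theta}3,\qquad \eps_*:=(p+1)\ell^p.
\]

\begin{proposition}\label{prop:nonconvex}
Let Assumption~\ref{ass:init} hold with $\sigma_0=p!$, and let $a_0,\ldots,a_T$ be a descending path in $\Z^m$ with $T\ge1$.
There is a $C^\infty$ map $G\colon\R^2\to\R^m$ with an $\eps_*$-doubling chain of length $T$, in which $\cW_k=\emptyset$ whenever $a_{k+1}=a_k-\one$.
Moreover, for a constant $C$ depending only on $p$ and $\delta$, each $\nabla^pG_i$ is $C$-Lipschitz and $|G_i|\le C(1+\max_k\|a_k\|_\infty)$.
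\end{proposition}
\begin{proof}
\emph{Nodes.}
Let $\xi=(1,1)^T$ and $\Gamma=2^{p+1}+1$, and let $\tau\in(0,1/10]$ be chosen below.
For $k<T$, place seven nodes on the first coordinate axis, and add a last node $A_T$. Each node $u$ has an offset $w_u\in\R^m$ and, except for $O_k$, a step $t_u\in\R^2$:
\[
\begin{array}{c|c|c|c}
u&\text{abscissa}&t_u&w_u\\\hline
A_k&3k&e_1&0\\
B_k&3k+1&e_1+\tau2^{-k}\xi&(1,-2,\ldots,-2)^T\\
C_k&3k+\theta&(2-\theta)e_1&-\one\\
D_k&3k+2&e_1&-3\cdot\one\\
E_k&3k+2+\theta&\ell e_1&-4\cdot\one\\
E'_k&3k+2+\theta+\ell&\ell e_1&-5\cdot\one\\
O_k&3k+2+\theta+2\ell& &-6\cdot\one
\end{array}
\]
A node $u$ with index $k$ receives the value $V_u=\Gamma(8a_k+w_u)$.

Next we choose a Jacobian $J_u$ with rows $g_i^T$. At $O_k$ it is zero.
At any other node, choose a \emph{leading} objective $j$. At $D_k$, take $j$ with $(a_{k+1}-a_k)_j\ge0$ if there is one. In all other cases take $j=1$. Define the rows by
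\begin{equation}\label{rows}
g_j=-(p+1)\|t_u\|^{p-1}t_u,\qquad g_i^Tt_u=g_j^Tt_u,\quad g_i^T\xi=-g_j^T\xi\quad(i\ne j).
\end{equation}
We have $\ell\le\|t_u\|\le2$ and $\det(t_u,\xi)\ge\ell$. So the rows are well defined and bounded in terms of $p$ and $\delta$. Also, $t_u^T\xi>0$, so $J_u\xi$ has entries of both signs.

\emph{Interpolation.}
Distinct nodes are at least $4\rho$ apart, where $\rho=\min\{\theta,\ell\}/4$, and the values at neighbouring nodes differ by at most $14\Gamma$ in each entry.
Let $H\colon\R\to\R^m$ equal $V_u$ within distance $\rho$ of the abscissa of $u$. Join neighbouring values by a rescaled copy of a fixed smooth step function, and keep $H$ constant beyond the extreme nodes.
Let $\chi$ be a smooth function equal to $1$ on the disc of radius $\rho$ about the origin and to $0$ outside the disc of radius $2\rho$. Set
\[
G(x)=H(x_1)+\sum_u\chi(x-u)J_u(x-u).
\]
This map satisfies the stated bounds, and it equals $V_u+J_u(x-u)$ for $\|x-u\|\le\rho$.

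\emph{Steps.}
Let $\|x-u\|<\rho$, where $u$ is not one of the $O_k$. Suppose that $\sigma_j$ is a largest entry of $\sigma$, where $j$ is the leading objective.
The $j$th model $g_j^Ts+\sigma_j\|s\|^{p+1}/p!$ has the unique minimizer $s=(p!/\sigma_j)^{1/p}t_u$.
By~\eqref{rows}, no other model is larger at this point, so it is also the unique minimizer of their maximum.
Hence the first trial step is $t_u$. If the leading objective fails, the second trial step is $\theta t_u$.
All $g_i$ have the same projection $g_j$ on the line spanned by $t_u$, so~\eqref{dual} gives
\begin{equation}\label{vnode}
\|v(x)\|=(p+1)\|t_u\|^p\ge\eps_*.
\end{equation}
All margins of these trials are smaller than $2^{p+1}$.

\emph{The chain.}
Let $S_0=\{0\}$ and $S_{k+1}=S_k\cup(S_k+\tau2^{-k}\xi)$. This union is disjoint, and all its points have norm less than $3\tau$.
Choose $\tau\le\rho/3$ so small that $\|J_uy\|_\infty\le1/2$ for all nodes $u$ and all $\|y\|\le3\tau$. Put
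\[
\cA_k=A_k+S_k,\quad \cB_k=B_k+S_k,\quad \cC_k=C_k+S_k,\quad \cD_k=D_k+S_{k+1}.
\]
Put $\cW_k=\emptyset$ if $a_{k+1}=a_k-\one$, and $\cW_k=\{E_k,E'_k,O_k\}+S_{k+1}$ otherwise.

The difference of $G_i$ between two points of these sets is within $1$ of the difference between their nodes, which is an integer multiple of $\Gamma$.
So an objective passes if its node value decreases, and fails if its node value increases.
On the move $A_k\to B_k$, only the leading objective fails, and the second trial goes to $\cC_k$.
On $D_k\to A_{k+1}$, the $i$th node value changes by $\Gamma(8(a_{k+1}-a_k)_i+3)$. This trial is accepted if $a_{k+1}=a_k-\one$. Otherwise the leading objective fails, and the second trial goes to $E_k+S_{k+1}$.
All objectives pass on
\[
A_k\to C_k,\quad B_k\to D_k,\quad C_k\to D_k,\quad D_k\to E_k,\quad E_k\to E'_k,\quad E'_k\to O_k,
\]
and the points near $O_k$ are stationary. This proves (C2), and~\eqref{vnode} gives (C1).

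Two points of one of the sets $\cA_k,\cB_k,\cC_k,\cD_k$ differ by a nonzero multiple of $\xi$, so they are incomparable. The offsets show that points of $\cB_k$ are incomparable with points of $\cC_k$. This is (C3).
Finally, take $\beta=2^{p+1}=\Gamma-1$. The second objective gives the first case of (C4). All offsets have entries in $[-6,1]$, so by~\eqref{path} a later stage has advantage at least $\Gamma(8-7)-1=\beta$ over an earlier one.
\end{proof}

Rescaling this example gives our first main result.

\begin{theorem}\label{th:nonconvex}
Let $m\ge2$, $p\ge1$ and $\eta,\delta\in(0,1)$, and let Assumption~\ref{ass:init} hold.
There are constants $L,R,c_1>0$ with the following property. For every sufficiently small $\eps>0$, there are two $C^\infty$ problems with $n=2$ and $|X_0|=1$ that satisfy Assumption~\ref{ass:main} and on which HOP has, respectively,
\begin{enumerate}[label=(\roman*)]
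\item $k'_\eps\ge c_1\eps^{-m(p+1)/p}$ and $\min\{NF'_\eps,|X(\eps)|\}\ge2^{c_1\eps^{-m(p+1)/p}}$;
\item $k''_\eps\ge c_1\eps^{-(p+1)/p}$ and $\min\{NF''_\eps,|X(\eps)|\}\ge2^{c_1\eps^{-(p+1)/p}}$.
\end{enumerate}
Over all problems with these constants $L$ and $R$, the worst-case values of $NF'_\eps$ and $NF''_\eps$ are $\exp(\Theta(\eps^{-m(p+1)/p}))$ and $\exp(\Theta(\eps^{-(p+1)/p}))$.
\end{theorem}
\begin{proof}
Let $r=(\eps/\eps_*)^{1/p}$ and $N=\lfloor r^{-(p+1)}\rfloor$.
For (i), take the path of Lemma~\ref{lem:path} with $d=m$, so that $T=N^m-1$. For (ii), take $a_k=-k\one$ and $T=N$.
Let $G$ be given by Proposition~\ref{prop:nonconvex}, and set $F(x)=r^{p+1}G(x/r)$.

This scaling multiplies trial steps by $r$, values and margins by $r^{p+1}$, and $\|v\|$ by $r^p$. It leaves the Lipschitz constant of the $p$th derivatives unchanged.
Thus $F$ has an $\eps$-doubling chain of length $T$, and $|f_i|\le Cr^{p+1}(1+mN)\le C(1+m)$ for $r\le1$.
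Items (i) and (ii) follow from Proposition~\ref{prop:chain}. The matching upper bounds follow from Proposition~\ref{prop:known} and~\eqref{expupper}.
\end{proof}

Item (ii) affects the comparison between the two algorithms. To find one $\eps$-stationary point, HOP has the better iteration bound. Yet it may need exponentially many evaluations, whereas LHOP always needs polynomially many.

\section{HOP on strongly convex problems}\label{sec:sc}
We now add the following hypothesis.

\begin{assumption}\label{ass:sc}
Each $f_i$ is strongly convex with modulus $\mu>0$.
\end{assumption}

\subsection{Upper bounds}
Under Assumption~\ref{ass:sc}, a nearly stationary point lies in a thin layer above the Pareto front. Indeed, apply strong convexity to $\sum_i\lambda_if_i$, where $\lambda$ attains~\eqref{dual}. This gives the known inequality (see, e.g.,~\cite{Sam})
\begin{equation}\label{merit}
\min_i\,(f_i(x)-f_i(y))\le\frac{\|v(x)\|^2}{2\mu}\qquad\text{for all }x,y\in\R^n.
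\end{equation}
The next result holds whichever nonstationary points of $X_k$ are searched at iteration $k$. Its first part is a counting form of the hypervolume argument of~\cite{CDGR,CDLL}.

\begin{proposition}\label{prop:pack}
Let $\eps\le1$, and let $I_\eps$ be the number of iterations that add a point $x$ with $\|v(x)\|\ge\eps$. Under Assumption~\ref{ass:main}, $I_\eps=\cO(\eps^{-m(p+1)/p})$.
If also $p=1$ and Assumption~\ref{ass:sc} holds, then $I_\eps=\cO(\eps^{-2(m-1)})$.
\end{proposition}
\begin{proof}
Choose one such point from each of these iterations, and call the points $x_1,x_2,\ldots$ in order.
Put $c=c_0C_0^{-(p+1)/p}$, $t_j=c\|v(x_j)\|^{(p+1)/p}$ and $t_*=c\eps^{(p+1)/p}$.
By Lemma~\ref{lem:adv} and Proposition~\ref{prop:known}(i),
\[
\adv(x_j,x_l)\ge t_j\ge t_*\qquad(0\le l<j).
\]
Taking $l=0$ shows that all $F(x_j)$ lie in a cube of side $R$, and that $t_j\le R$.
Cover this cube by a grid of at most $(1+R/t)^m$ half-open cells of side $t$. The vectors $F(x_j)$ with $t_j\ge t$ lie in distinct cells. The choice $t=t_*$ proves the first claim.

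For the second claim, fix $t\le R$ and consider the indices with $t\le t_j<2t$.
Group the cells into diagonals, two cells being on the same diagonal if they differ by a multiple of $t\one$. There are at most $m(2R/t)^{m-1}$ diagonals.
If the cell of $F(x_j)$ is that of $F(x_l)$ shifted by $ht\one$, then~\eqref{merit} gives
\[
(h-1)t\le\min_i\,(f_i(x_j)-f_i(x_l))\le\frac{t_j}{2c\mu}<\frac t{c\mu}.
\]
So each diagonal contains at most $2+1/(c\mu)$ of these vectors. Summing over $t=t_*,2t_*,4t_*,\ldots$ gives a geometric series of order $t_*^{-(m-1)}$.
\end{proof}

For $p\ge2$, short trial steps converge superlinearly, as in Newton's method~\cite{FGS}, whether or not they are accepted. This gives the second part of the next theorem.

\begin{theorem}\label{th:scupper}
Let Assumptions~\ref{ass:main} and~\ref{ass:sc} hold. For all admissible parameters, and as $\eps\to0$, HOP satisfies
\[
|K'_\eps|=\cO(\eps^{-2(m-1)})\quad\text{if }p=1,\qquad |K'_\eps|=\cO(\log\log(1/\eps))\quad\text{if }p\ge2.
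\]
\end{theorem}
\begin{proof}
For $p=1$, use $|K'_\eps|\le I_\eps$. Now let $p\ge2$.
Average~\eqref{taylor} with the weights that attain~\eqref{dual}. By strong convexity, every trial satisfies
\[
\frac\mu2\|s\|^2-\|v(x)\|\,\|s\|\le\frac L{p!}\|s\|^{p+1}.
\]
Fix $\rho>0$ with $L\rho^{p-1}/p!\le\mu/4$. If $\|s\|\le\rho$, then $\|s\|\le4\|v(x)\|/\mu$. Hence $\|v(x+s)\|\le C_1\|v(x)\|^p$, where $C_1=C_0(4/\mu)^p$.
Decrease $\rho$ so that also $C_1^{1/(p-1)}C_0\rho^p\le1/2$.

Call an iteration \emph{long} if it adds a trial with $\|s\|>\rho$. By Lemma~\ref{lem:adv} and the grid argument above, at most $(1+R/(c_0\rho^{p+1}))^m$ iterations are long.
Let $M_k$ be $C_1^{1/(p-1)}$ times the largest value of $\|v\|$ among the points added at iteration $k$.
For $k\ge1$, every nonstationary point of $X_k$ was added at iteration $k-1$.
So, if iteration $k$ is not long, then $M_k\le1/2$ and, for $k\ge1$, $M_k\le M_{k-1}^p$.
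Since $k\in K'_\eps$ implies $M_k\ge C_1^{1/(p-1)}\eps$, each block of consecutive iterations that are not long contains $\cO(\log\log(1/\eps))$ elements of $K'_\eps$.
\end{proof}

\subsection{A matching lower bound for first-order models}
In this subsection, $p=1$, $\delta=1/2$, $\eta\le1/10$, and Assumption~\ref{ass:init} holds with $\sigma_0=1$.
We use a small constant $\kappa>0$ and a scale $0<r\le\kappa^2$.
Until Theorem~\ref{th:sclower}, constants in $\cO(\cdot)$ depend only on $m$. We impose finitely many smallness conditions on $\kappa$, and these also depend only on $m$.

The first $m-1$ objectives will follow a descending path in $\Z^{m-1}$. The last one will carry almost all the weight in the optimality conditions, and it will force the rejections.

Write points as $x=(r^2z,ry)$, with $z\in\R^{m-1}$ and $y\in\R^{n-m+1}$, and steps as $s=(r^2s_z,rs_y)$. Set $z_m=s_{z,m}=0$.
We identify $x$ with $(z,y)$ and measure distances between points in these scaled coordinates. The quantities $\|s\|$, $\nabla f_i$ and $v$ always refer to the original variables. In particular,
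\[
\|s\|^2=r^2\nu,\qquad \nu:=\|s_y\|^2+r^2\|s_z\|^2.
\]
The objectives are
\begin{equation}\label{scF}
f_i(x)=r^2\Bigl(z_i+Q(z)+\psi_i(y)+\frac\kappa2\|y\|^2\Bigr),\qquad Q(z):=\frac{\|r^2z-\kappa\one\|^2}{2r^2}.
\end{equation}
Each $\psi_i$ will be convex with an $M$-Lipschitz gradient, where $M=10^4$.
Then, in the original variables, each $f_i$ is $\kappa$-strongly convex and has an $(M+1)$-Lipschitz gradient.

Put $g_i=\nabla\psi_i(y)$. The model is strongly convex, so $s$ is its minimizer if there is $\lambda\ge0$ with $\one^T\lambda=1$ such that, for $\bar\sigma=\lambda^T\sigma$,
\begin{subequations}\label{kkt}
\begin{align}
\lambda_i&=\kappa-r^2(z_i+2\bar\sigma s_{z,i}),&&i<m,\label{k1}\\
2\bar\sigma s_y&=-\kappa y-\sum_{i=1}^m\lambda_ig_i,\label{k2}\\
s_{z,i}&=(g_m-g_i)^Ts_y+(\sigma_m-\sigma_i)\nu,&&i<m.\label{k3}
\end{align}
\end{subequations}
The first two equations say that $\sum_i\lambda_i(\nabla f_i(x)+2\sigma_is)=0$. The third says that all $m$ models have the same value at $s$. Define
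\[
\Omega:=\{(z,y):\|r^2z\|_\infty\le\kappa/2,\ \|y\|\le5\},\qquad
\cK:=\{(\Delta z,\Delta y)\ne0:\|\Delta y\|\le\kappa^2\|\Delta z\|\}.
\]

\begin{lemma}\label{lem:step}
Fix $\sigma\in\{1,2\}^m$ and vectors $g_1,\ldots,g_m$ of norm at most $20$.
For every $(z,y)\in\Omega$, system~\eqref{kkt} has a solution with $\lambda>0$ and $\one^T\lambda=1$. Put $\Phi(z,y)=(z+s_z,y+s_y)$. Then
\begin{enumerate}[label=(\roman*)]
\item $s_z=\cO(1)$ and $s_y=-g_m/(2\sigma_m)+\cO(\kappa)$;
\item $\Phi$ is $2$-Lipschitz on $\Omega$;
\item if $x,x'\in\Omega$ and $x-x'\in\cK$, then $\Phi(x)-\Phi(x')\in\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
First regard $s_z$ as given, with $\|s_z\|_\infty\le1000$.
After eliminating $\lambda_m$, equation~\eqref{k1} is a linear system with matrix $I+\cO(r^2)$.
Its solution has $\lambda_i\in[\kappa/4,2\kappa]$ for $i<m$, and it is $\cO(r^2)$-Lipschitz in $(z,s_z)$.
Thus $\lambda_m>0$, $\bar\sigma\in[1,2]$ and $\bar\sigma=\sigma_m+\cO(\kappa)$.

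Equation~\eqref{k2} now defines $s_y$, with $\|s_y\|\le11$ and $s_y=-g_m/(2\sigma_m)+\cO(\kappa)$.
The right-hand side of~\eqref{k3} is then at most $40\cdot11+121+\cO(r^2)<1000$ in absolute value. It is $\cO(r^2)$-Lipschitz in $(z,s_z)$ and $\cO(\kappa)$-Lipschitz in $y$.
So it is a contraction in $s_z$. Its fixed point solves~\eqref{kkt} and satisfies (i).

Let $(\Delta z,\Delta y)$ be the difference of two points of $\Omega$, and let $(\Delta z^+,\Delta y^+)$ be the difference of their images.
The Lipschitz bounds above, together with $y+s_y=(1-\frac\kappa{2\bar\sigma})y-\frac1{2\bar\sigma}\sum_i\lambda_ig_i$, give
\begin{align*}
\|\Delta z^+-\Delta z\|&\le\cO(r^2)\|\Delta z\|+\cO(\kappa)\|\Delta y\|,\\
\|\Delta y^+\|&\le(1-\kappa/4)\|\Delta y\|+\cO(r^2)(\|\Delta z\|+\|\Delta y\|).
\end{align*}
This proves (ii). If $(\Delta z,\Delta y)\in\cK$, then $r^2\le\kappa^4$ yields
\[
\|\Delta z^+\|\ge(1-\cO(\kappa^3))\|\Delta z\|,\qquad \|\Delta y^+\|\le\kappa^2(1-\kappa/4+\cO(\kappa^2))\|\Delta z\|,
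\]
which proves (iii).
\end{proof}

Conversely, a first trial can be aimed at a given target. Let $(z,y)\in\Omega$, and prescribe a step with $s_z=\cO(1)$ and $s_y\ne0$. Define $\lambda$ by~\eqref{k1} with $\bar\sigma=1$ and $\one^T\lambda=1$, and put
\begin{equation}\label{aim}
g_i=-\kappa y-\Bigl(2+\frac{s_{z,i}-\sum_{j<m}\lambda_js_{z,j}}{\|s_y\|^2}\Bigr)s_y,\qquad i=1,\ldots,m.
\end{equation}
Then $\lambda>0$, and substitution shows that~\eqref{kkt} holds for $\sigma=\one$.

\paragraph{Nominal nodes.}
Let $N=\lfloor\kappa/(100mr^2)\rfloor$, and let $a_0,\ldots,a_T\in\Z^{m-1}$ be the path of Lemma~\ref{lem:path}, so that $T=N^{m-1}-1$. Put $b_k=a_{k+1}-a_k$.
The nodes are $A_k,B_k,C_k,D_k,E_k,O_k$ for $k<T$, and $A_T$. One more point, $B_T$, is placed by the same rules but serves only as a target. Successors are defined by
\[
A_k^+=B_k,\qquad B_k^+=C_k^+=D_k,\qquad D_k^+=A_{k+1},\qquad E_k^+=O_k.
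\]
Call the $A_k$, $B_k$ and $D_k$ \emph{vertices}. Give them vectors $\bar y_u$ with $\|\bar y_u\|^2=20$ and $|\bar y_u^T\bar y_{u'}|\le\kappa$ for $u\ne u'$.
Such vectors exist in dimension $n'=n-m+1=\cO(\kappa^{-2}\log(T+2))$. Indeed, for independent random sign vectors scaled by $\sqrt{20/n'}$, Hoeffding's inequality bounds the failure probability of each pair by $2\exp(-n'\kappa^2/800)$. Set
\[
\bar y_{C_k}=\tfrac12(\bar y_{A_k}+\bar y_{B_k}),\qquad \bar y_{E_k}=\tfrac12(\bar y_{D_k}+\bar y_{A_{k+1}}),\qquad \bar y_{O_k}=0.
\]
The remaining data are given in the next table, where $i<m$. Values in brackets apply when $b_{k,i}=1$.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|cccccc}
u&A_k&B_k&C_k&D_k&E_k&O_k\\\hline
h_m(u)&12&13&9&5&2&0\\
h_i(u)&20&20&17/2&20&12\ [2]&0\\
w_u&0&-5&-4&-10&-13&-15\\\hline
\bar z_{u,i}-20a_{k,i}&-20&-25&-25/2&-30&-25\ [-15]&-15\\
\nu_u&40&40&30&40&10&\\
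\vartheta_i(u)&15/8&15/8&17/12&9/4+b_{k,i}/2&3\ [2]&
\end{array}
\]
The first three rows are choices: the numbers $h$ will be the values of the functions $\psi$, and $w_u$ is an offset as in Section~\ref{sec:nonconvex}. The last three rows record the relations
\[
\bar z_{u,i}:=20a_{k,i}+w_u-h_i(u),\qquad \|\bar y_{u^+}-\bar y_u\|^2=\nu_u+\cO(\kappa),\qquad \vartheta_i(u):=2+\frac{\bar z_{u^+,i}-\bar z_{u,i}}{\nu_u}.
\]
We also put $\vartheta_m(u)=2$. By the choice of $N$, all points within distance $1/2$ of a nominal position $(\bar z_u,\bar y_u)$ lie in $\Omega$.

\paragraph{Exact nodes.}
We now fix positions $u=(z_u,y_u)$ and vectors $g_i(u)$, in this order.
\begin{enumerate}
\item Put the vertices and the $O_k$ at their nominal positions, and set $g_i(O_k)=0$.
\item At $u=A_k$ and $u=D_k$, define $g_i(u)$ by~\eqref{aim} with target $u^+$.
\item Let $C_k=\Phi(A_k)$, for the vectors $g_i(A_k)$ and $\sigma=(1,\ldots,1,2)$.
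Let $E_k=\Phi(D_k)$, for the vectors $g_i(D_k)$, with $\sigma_i=1$ if $i<m$ and $b_{k,i}=-1$, and with $\sigma_i=2$ otherwise.
\item At $B_k$, $C_k$ and $E_k$, define $g_i$ by~\eqref{aim} with targets $D_k+(\tau_ke_1,0)$, $D_k$ and $O_k$, respectively, where $\tau_k:=\kappa^{3(T-k)}$.
\end{enumerate}
We claim that every node other than the $O_k$ satisfies
\begin{equation}\label{close}
(z_u,y_u)=(\bar z_u,\bar y_u)+\cO(\kappa),\qquad g_i(u)=\vartheta_i(u)(\bar y_u-\bar y_{u^+})+\cO(\kappa),\quad i=1,\ldots,m.
\end{equation}
In particular, $\|g_i(u)\|\le20$. For $A_k$ and $D_k$, the claim follows from~\eqref{aim}.
For these two nodes, item 3 has $\sigma_m=2$. So Lemma~\ref{lem:step}(i) and~\eqref{k3} give
\[
s_y=\tfrac12(\bar y_{u^+}-\bar y_u)+\cO(\kappa),\qquad s_{z,i}=\tfrac12(\bar z_{u^+,i}-\bar z_{u,i})+10(2-\sigma_i)+\cO(\kappa).
\]
Up to $\cO(\kappa)$, the last expression equals $15/2$ at $A_k$. At $D_k$ it equals $5$, $5$ or $15$, for $b_{k,i}=-1$, $0$ or $1$.
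These values agree with the table, which proves the claim for the positions of $C_k$ and $E_k$. The rest of~\eqref{close} follows from~\eqref{aim}.

\begin{lemma}\label{lem:psi}
There are convex functions $\psi_1,\ldots,\psi_m$ with $M$-Lipschitz gradients such that, for every node $u$,
\[
\psi_i(y)=\pi_{i,u}(y):=h_i(u)+g_i(u)^T(y-y_u)\qquad\text{whenever }\|y-y_u\|\le1/200.
\]
\end{lemma}
\begin{proof}
All $O_k$ have $y_u=0$ and $\pi_{i,u}=0$, so in this proof we treat them as one node $O$. We first show that
\begin{equation}\label{slack}
h_i(u')-\pi_{i,u}(y_{u'})\ge1/2\qquad\text{for all }i\text{ and all }u\ne u'.
\end{equation}
For $u=O$, the left-hand side is $h_i(u')\ge2$. Otherwise, by~\eqref{close}, it equals
\[
h_i(u')-h_i(u)+\vartheta_i(u)P(u,u')+\cO(\kappa),
\]
where $P(u,u')$ is the value that $(\bar y_u-\bar y_{u^+})^T(\bar y_u-\bar y_{u'})$ takes when the vertex vectors are exactly orthogonal.
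The last two columns below are lower bounds for this expression without its error term.
\[
\begin{array}{l|c|c|c}
(u,u')&P(u,u')&i<m&i=m\\\hline
(B_k,C_k)&10&29/4&16\\
(A_{k+1},E_k)&10&3/4&10\\
\text{other pairs with $u$ a vertex}&\ge20&15&27\\\hline
(C_k,A_k),\ (C_k,B_k)&0&23/2&3\\
(C_{k+1},E_k)&5&7/12&3\\
\text{other pairs with }u=C_k&\ge10&17/3&11\\\hline
(E_k,D_k),\ (E_k,A_{k+1})&0&8&3\\
(E_k,C_{k+1})&5&13/2&17\\
\text{other pairs with }u=E_k&10&8&18
\end{array}
\]
All these bounds are at least $7/12$, so~\eqref{slack} holds. Now take the Moreau envelope
\[
\psi_i(y)=\min_{y'}\Bigl\{\phi_i(y')+\frac M2\|y'-y\|^2\Bigr\},\qquad \phi_i:=\max_u\Bigl\{\pi_{i,u}+\frac{\|g_i(u)\|^2}{2M}\Bigr\}.
\]
It is convex and has an $M$-Lipschitz gradient.
Let $\|y-y_u\|\le1/200$ and $y'=y-g_i(u)/M$, so that $\|y'-y_u\|\le0.007$.
The difference of two affine pieces is $40$-Lipschitz, and the added constants lie in $[0,0.02]$. Since $40\cdot0.007+0.02<1/2$, inequality~\eqref{slack} shows that the piece of $u$ attains the maximum at $y'$.
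Hence $M(y-y')=g_i(u)\in\partial\phi_i(y')$. So $y'$ is the minimizer, and substitution gives $\psi_i(y)=\pi_{i,u}(y)$.
\end{proof}

\begin{proposition}\label{prop:sc}
With the functions of Lemma~\ref{lem:psi}, problem~\eqref{scF} has an $r$-doubling chain of length $T$, with $\cA_0=\{A_0\}$.
\end{proposition}
\begin{proof}
\emph{The sets.}
Let $\Phi_u$ be the map of Lemma~\ref{lem:step} for the vectors $g_i(u)$ and $\sigma=\one$. For $u=A_k,D_k$, let $\Phi'_u$ be the map used in item 3 above.
By Lemma~\ref{lem:psi}, these maps give the actual trial points, for the corresponding $\sigma$, at distance less than $1/200$ from $u$. Define
\begin{gather*}
\cB_k=\Phi_{A_k}(\cA_k),\qquad \cC_k=\Phi'_{A_k}(\cA_k),\qquad \cD_k=\Phi_{B_k}(\cB_k)\cup\Phi_{C_k}(\cC_k),\\
\cA_{k+1}=\Phi_{D_k}(\cD_k),\qquad \cE_k=\Phi'_{D_k}(\cD_k).
\end{gather*}
Let $\cW_k$ be the union of $\cE_k$ and the closed ball of radius $8\tau_k$ about $O_k$.

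We show by induction that $\cA_k$ lies within $4\tau_{k-1}$ of $A_k$, and that differences of distinct points of $\cA_k$ lie in $\cK$. This is trivial for $k=0$.
Suppose that it holds for some $k<T$. By Lemma~\ref{lem:step}, the sets $\cB_k$ and $\cC_k$ lie within $8\tau_{k-1}$ of their nodes. Their images lie within $16\tau_{k-1}=16\kappa^3\tau_k$ of $D_k+(\tau_ke_1,0)$ and of $D_k$, respectively. Differences within each of these four sets lie in $\cK$.
A difference between the two images equals $(\tau_ke_1,0)$ up to an error of norm at most $32\kappa^3\tau_k$. So it also lies in $\cK$, provided that $\kappa\le1/64$.

Thus $\cD_k$ lies within $2\tau_k$ of $D_k$ and has its differences in $\cK$. One more use of Lemma~\ref{lem:step} completes the induction.
It also shows that $\cE_k$ lies within $4\tau_k$ of $E_k$, and that $\Phi_{E_k}(\cE_k)\subseteq\cW_k$.
Since $0\notin\cK$, the maps required in (C2) are bijections. The sets are pairwise disjoint because the nominal positions are well separated.

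\emph{The tests.}
Let $x=(z,y)$ be a point of one of the sets, and let its node $u$ have index $k$. By~\eqref{scF} and~\eqref{close},
\begin{equation}\label{values}
r^{-2}f_i(x)=Q(z)+\cO(\kappa)+\begin{cases}20a_{k,i}+w_u,&i<m,\\ h_m(u),&i=m.\end{cases}
\end{equation}
On $\Omega$, the entries of $-\nabla Q$ lie in $[\kappa/2,3\kappa/2]$. Hence $Q$ changes by $\cO(\kappa)$ along a trial step. The margins are $r^2\eta\sigma_i\nu\le r^2\sigma_i\nu/10$. In units of $r^2$, and up to $\cO(\kappa)$, we obtain:
\[
\begin{array}{c|c|c|c}
\text{trial}&\text{decrease of }f_i,\ i<m&\text{decrease of }f_m&\text{bound on the margins}\\\hline
A_k\to B_k&5&-1&4\\
A_k\to C_k&4&3&2\\
B_k\to D_k&5&8&4\\
C_k\to D_k&6&4&3\\
D_k\to A_{k+1}&-10-20b_{k,i}&-7&4\\
D_k\to E_k&3&3&2\\
E_k\to O_k&2&2&1
\end{array}
\]
On the first trial from $\cA_k$, only objective $m$ fails. On the first trial from $\cD_k$, exactly the objectives $i<m$ with $b_{k,i}=-1$ pass.
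So the second trials use the parameters of item 3. All other trials in the table are accepted.

In the ball about $O_k$, all $g_i$ vanish, and the first trial has $s_z=0$ and $s_y=-\kappa y/2$. It stays in the ball. It is accepted, because it decreases every objective by $(2-\kappa/2)\|s\|^2$. This proves (C2).

For $\sigma=\one$, the trial step is $v(x)/2$. Hence $\|v(x)\|=2r\sqrt{\nu_u+\cO(\kappa)}\ge r$ at the points attached to any node $u$ other than the $O_k$. This proves (C1).

\emph{Dominance.}
By~\eqref{values}, points of $\cB_k$ are better than points of $\cC_k$ in $f_1$ and worse in $f_m$.
Now take two points of one of the sets $\cA_k,\cB_k,\cC_k,\cD_k$. Their difference $(\Delta z,\Delta y)$ lies in $\cK$.
Let $\hat\lambda_1,\ldots,\hat\lambda_{m-1}$ be the entries of $-\nabla Q$ at their midpoint, and put $\hat\lambda_m=1-\sum_{j<m}\hat\lambda_j$. Since $Q$ is quadratic,
\[
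r^{-2}\Delta f_i=\Delta z_i-\sum_{j=1}^m\hat\lambda_j\Delta z_j+\cO(\kappa^2\|\Delta z\|).
\]
All weights $\hat\lambda_j$ are at least $\kappa/2$, and $\Delta z_m=0$. So the largest and the smallest of $\Delta z_1,\ldots,\Delta z_m$ each differ from the weighted mean by at least $\kappa\|\Delta z\|_\infty/2$.
Therefore $\Delta F$ has entries of both signs, and (C3) holds.

Finally, take $\beta=9r^2/2$. The table shows that $\beta$ bounds the margins, and it gives the first case of (C4).
Let $x$ lie in stage $k$ and $x'$ in stage $l>k$. By~\eqref{path}, the values of $Q$ at these points differ by $\cO(\kappa\varrho_{kl})$. All $w_u$ lie in $[-15,0]$, so~\eqref{values} gives
\[
r^{-2}\adv(x',x)\ge(20-\cO(\kappa))\varrho_{kl}-15\ge9/2.\qedhere
\]
\end{proof}

We can now show that the bound of Theorem~\ref{th:scupper} for $p=1$ is sharp.

\begin{theorem}\label{th:sclower}
Let $m\ge2$, $p=1$, $\delta=1/2$ and $\eta\in(0,1/10]$, and let Assumption~\ref{ass:init} hold.
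There are constants $L,\mu,R,c_2>0$, with $L/\mu$ depending only on $m$, that have the following property.
For every sufficiently small $\eps>0$, there is a problem with $n=\cO(\log(1/\eps))$ and $|X_0|=1$ that satisfies Assumptions~\ref{ass:main} and~\ref{ass:sc} and on which HOP has
\[
k'_\eps\ge c_2\eps^{-2(m-1)},\qquad \min\{NF'_\eps,|X(\eps)|\}\ge2^{c_2\eps^{-2(m-1)}}.
\]
Over all problems with these constants, in any dimension, the worst-case values of $k'_\eps$ and $NF'_\eps$ are $\Theta(\eps^{-2(m-1)})$ and $\exp(\Theta(\eps^{-2(m-1)}))$.
\end{theorem}
\begin{proof}
By scaling, let $\sigma_0=1$. Fix $\kappa$ as above and take $r=\eps$. Then $T=N^{m-1}-1=\Theta(\eps^{-2(m-1)})$ and $n=\cO(\log(1/\eps))$. The constants are $\mu=\kappa$ and $L=M+1$.

It remains to find $R$. At $x_0=A_0$ we have $\|\nabla f_i(x_0)\|\le2$, so $f_i(x_0)-\inf f_i\le2/\kappa$.
If $x_0$ does not dominate $x$, then $f_j(x)\le f_j(x_0)$ for some $j$. By strong convexity, $x$ is then within $4/\kappa$ of $x_0$ in the original variables.
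Hence Assumption~\ref{ass:main} holds with $R=10/\kappa+8L/\kappa^2$.

The lower bounds follow from Propositions~\ref{prop:sc} and~\ref{prop:chain}. The upper bounds follow from Theorem~\ref{th:scupper} and~\eqref{expupper}.
\end{proof}

On strongly convex problems, the order of the model thus has a very large effect. For $p=1$, the number of evaluations can be exponential in a power of $1/\eps$. For $p\ge2$, with Lipschitz $p$th derivatives, Theorem~\ref{th:scupper} and~\eqref{expupper} bound it by a power of $\log(1/\eps)$.

\begin{remark}
In our examples, $L$ is large compared with $\sigma_0$. Some condition of this kind is necessary. If $\sigma_0\ge L/(1-\eta)$, then by~\eqref{taylor} no trial is rejected, and HOP started from one point never holds more than one point.
\end{remark}

\section{LHOP: a sharp bound and a stronger guarantee}\label{sec:lhop}
We first consider LHOP with the rule that selects a point of the list with the largest $\|v(x)\|$. This is one of the two rules tested in~\cite{CDLL}.

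\begin{theorem}\label{th:lhop}
Under the hypotheses of Theorem~\ref{th:nonconvex}, and on the problem of its item (i), LHOP with this rule has $k''_\eps=\Theta(\eps^{-m(p+1)/p})$.
\end{theorem}
\begin{proof}
We use the notation of Proposition~\ref{prop:nonconvex}. The steps $t_u$ at $A_k,B_k,C_k,D_k$ have length at least $1>\ell$. By~\eqref{vnode}, the rule therefore prefers any active point to a point near a node $E_l$.

Suppose that the list consists of one point of $\cA_k$, with $k<T$, and of points near nodes $E_l$ with $l<k$. This holds initially.
By (C2)--(C4), the next iteration replaces the active point by one point of $\cB_k$ and one of $\cC_k$.
Whichever is selected, the second iteration produces a point of $\cD_k$, and the offsets show that it dominates both.
The third iteration replaces this point by a point of $\cA_{k+1}$ and possibly a point near $E_k$.

So, in the first $3T$ iterations, every listed point $x$ is active or lies near some $E_l$. In the latter case, $x+s(x)$ lies near $E'_l$.
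In both cases, $\|v(x+s(x))\|\ge\eps$ after scaling. Hence $k''_\eps\ge3T$. The upper bound is Proposition~\ref{prop:known}(iii).
\end{proof}

The exponent for LHOP thus cannot be lowered in general, but the same budget yields a stronger conclusion.
Let LHOP$_\eps$ be the variant that selects, by any rule, a point of the list with $\|v(x)\|\ge\eps$, and that stops only when there is none.
Its trial points are tested against an up-to-date list, as in the methods of~\cite{LMP,LL}.

\begin{theorem}\label{th:seq}
Under Assumption~\ref{ass:main}, LHOP$_\eps$ stops with a list of $\eps$-stationary points after $\cO(\eps^{-m(p+1)/p})$ evaluations.
If also $p=1$ and Assumption~\ref{ass:sc} holds, it stops after $\cO(\eps^{-2(m-1)})$ evaluations.
In the settings of Theorems~\ref{th:nonconvex} and~\ref{th:sclower}, respectively, these orders are attained for every selection rule.
\end{theorem}
\begin{proof}
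A selected point leaves the list, and by Lemma~\ref{lem:adv} it is never added again. It belongs to $X_0$, or it was added in one of the $I_\eps$ iterations counted in Proposition~\ref{prop:pack}.
So there are at most $|X_0|+qI_\eps$ searches, each with at most $q$ evaluations. This gives the upper bounds.

Now consider an $\eps$-doubling chain and $X_0=\cA_0$. Suppose that the list has just received its first point of stage $k<T$.
Until a search is run from $\cD_k$, no point of $\cW_k$ or of a later stage is generated.
During this time, by (C4), a point of stage $k$ can be dominated only by another point of stage $k$. So the list always contains an active point, and the algorithm cannot stop.
It must therefore run a search from $\cD_k$. By (C4), that search puts a point of $\cA_{k+1}$ in the list.
By induction, at least $T$ searches are made.
\end{proof}

By Remark~\ref{rem:robust}, a stationarity tolerance alone does not prevent the exponential growth in HOP. The growth disappears once each search also sees the points added by the preceding ones.

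\section{Conclusions}\label{sec:concl}
We have shown that the iteration exponents proved in~\cite{CDLL} for HOP and LHOP are sharp, and that the factor $|X(\eps)|$ in the evaluation bounds for HOP can be exponential.
For first-order models, strong convexity lowers the exponent from $2m$ to $2(m-1)$. For $\delta=1/2$ and $\eta\le1/10$ it lowers it no further, and the number of evaluations can still be exponential.
A sequential update with a stationarity tolerance gives polynomial evaluation bounds for the whole list.

Our lower bounds concern these algorithms, not all methods with the same oracle. They do not cover the adaptive initialization of $\sigma$ used in the experiments of~\cite{CDLL}.
The exponentially many points have very close objective vectors, so the evaluation lower bounds rely on exact arithmetic.
We do not know whether Theorem~\ref{th:sclower} holds in fixed dimension or for all $\eta$ and $\delta$. The sharp exponent for convex objectives that are not strongly convex also remains open.

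\end{document}
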